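# Sharp Lower Bounds for Hit Enrichment Curves, with Applications to Consensus Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual screening campaigns often merge several ranking algorithms into a consensus before any ligand has been assayed. The consensus can be worse than every algorithm it combines. We determine how much worse, assuming that the scores are positively dependent (affiliated) and that better scores never make activity less likely. For the minimum rank, the maximum z-score and all other maximum rules, we obtain an explicit lower bound on the entire consensus hit enrichment curve in terms of the lower envelope of the individual curves. The bound is best possible for every envelope, number of algorithms and testing fraction. It implies that a consensus of two algorithms keeps at least 75 percent of the recall of the weaker one, and that a consensus of any number keeps at least 63 percent of the recall of the weakest. The mean rank, mean z-score and rank product have no such guarantee. We also construct a consensus that needs no activity data, never falls below the average of the individual curves, and always tests the best ligands of each algorithm.

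*Keywords:* Virtual Screening; Consensus Scoring; Data Fusion; Early Enrichment; Ranking Algorithm; Total Positivity

## 1 Introduction

A ranking algorithm decides which items in a large collection are tested first. In drug discovery the items are ligands, and the aim is to find the few that are active against a target. The hit enrichment curve records the proportion of active ligands found, or recall, against the fraction of ligands tested.

Several algorithms are usually available, and it is rarely known which will suit a new target. Their scores are therefore combined into a consensus. We call the combined algorithms its *parents*. A common choice is to credit each ligand with its best score or best rank. This is the usual practice in ensemble docking, where there may be many parents (Bajusz et al. 2019).

Ash and Hughes-Oliver (2019) developed inference for comparing hit enrichment curves, stressing that competing algorithms tend to be positively correlated. They applied it to the PPARg data of Empereur-Mot et al. (2016), where the docking methods Surflex-dock and ICM are combined by the minimum rank and by the maximum z-score. At testing fraction 0.1, the maximum z-score was significantly better than ICM and, after adjustment for multiplicity, not significantly different from Surflex-dock.

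How badly could that comparison have turned out? That is, if every parent is known to be good, how good must the consensus be? A consensus has to divide its tests among its parents. It can spend them on ligands that only one parent favors, and miss active ligands that all parents rank fairly well.

Earlier work mainly explains why a consensus can help. Wang and Wang (2001) attribute the gain to averaging of errors. Yang et al. (2005) find that the parents should be both accurate and diverse. Whittle et al. (2006) compute the performance of fusion rules from the joint score distributions. Theisen et al. (2023) give a condition under which a majority vote does not increase the average error rate, but that problem has no fixed testing budget.

The closest general bound we know comes from the "believe the positive" rule for diagnostic tests (Pepe 2003, Chapter 9). A union of lists has at least the recall of each list and at most their total size. For $m$ parents with concave curves, this guarantees a fraction $1/m$ of the weakest parent's recall, which becomes uninformative as parents are added. We show that under positive dependence the correct fraction is $1-(1-1/m)^m$. This constant is one consequence of a sharp bound for the whole curve.

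Section 2 gives notation and assumptions. Section 3 presents the bound, shows that averaging rules have no counterpart to it, and constructs a consensus with a stronger guarantee. Section 4 derives confidence bands. Section 5 returns to the examples of Ash and Hughes-Oliver, and Section 6 discusses the findings. Proofs are in the Appendices.

## 2 Evaluation of Consensus Algorithms

Write $+$ for the event that a randomly chosen ligand is active, and let $\pi_+=P(+)>0$. The ligand receives scores $S_1,\dots,S_m$ from $m\ge2$ parents, larger scores being better. Let $F_j$ be the continuous distribution function of $S_j$ over all ligands. The population rank $U_j=1-F_j(S_j)$ is uniform on $(0,1)$, and the hit enrichment curve of parent $j$ is
$$\theta_j(r)=P(U_j\le r\mid +).$$

A consensus is an increasing family of events $C_r$ with $P(C_r)=r$, where $C_r$ means that the ligand is tested by fraction $r$. Its curve is $\theta_C(r)=P(C_r\mid+)$.

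A *maximum rule* ranks ligands by $\max_j h_j(S_j)$, for continuous strictly increasing functions $h_j$. Examples are the maximum z-score, the minimum rank (use $-U_j$ as the scores), and weighted versions of either. Up to a null set, a maximum rule has
$$C_r=\{U_j\le t_j\text{ for some }j\}$$
for some thresholds $t_j\in[0,r]$.

We make two assumptions about $U=(U_1,\dots,U_m)$.

**Condition 1 (positive dependence).** $U$ has a positive density $f$ on $(0,1)^m$ with $f(u\vee v)f(u\wedge v)\ge f(u)f(v)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

**Condition 2 (monotone activity).** $P(+\mid U=u)$ is nonincreasing in each coordinate of $u$.

Condition 1 is known as affiliation, or multivariate total positivity of order two (Karlin and Rinott 1980; Milgrom and Weber 1982). It allows independent scores, and any two scores joined by a normal copula with correlation in $[0,1)$. Condition 2 agrees with the finding that ligands retrieved by more searches are more often active (Holliday et al. 2011). Neither condition requires the parents to be exchangeable.

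Call $B=\prod_j(a_j,b_j]$, with $0\le a_j<b_j\le1$, a *box*. Theorem 5 of Milgrom and Weber (1982) states that, for affiliated $U$ and bounded nondecreasing $H$, the mean $E\{H(U)\mid U\in B\}$ is nondecreasing in every endpoint of $B$. Conditions 1 and 2 therefore give the following.

**Property (P).** Every box has positive probability. Both $P(+\mid U\in B)$ and $P(U_i\le c\mid U\in B)$, for any $i$ and $c$, are nonincreasing in every endpoint of $B$.

A *reference curve* is a concave, nondecreasing, Lipschitz function $\theta$ on $[0,1]$ with $\theta(0)=0$ and $\theta(1)=1$. The chord of $\theta_j$ over $(a,b]$ has slope $P(+\mid a<U_j\le b)/\pi_+$. By (P), each $\theta_j$ is therefore a reference curve, and so is the lower envelope $\min_j\theta_j$.

Every reference curve is a mixture of curves of the form $\min(1,u/a)$. This is the representation of Khinchine (1938). To make it explicit, let $\theta'$ be the right derivative, and let the *mixing variable* $A\in(0,1]$ have
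$$P(A\le a)=\theta(a)-a\theta'(a),\qquad 0<a<1,$$
with the remaining mass at $1$. Writing $x_+=\max(x,0)$, we have
$$E(1-u/A)_+=u\int_u^1\frac{1-\theta(a)+a\theta'(a)}{a^2}\,da=1-\theta(u).\tag{1}$$

## 3 Compare a Consensus with Its Parent Algorithms

### 3.1 Maximum rules: A sharp bound for the entire curve

For $0<r<1$, put $s=1-(1-r)^{1/m}$. This is the depth to which the minimum rank reads each list when the scores are independent, and it is close to $r/m$ for small $r$. For a reference curve $\theta$, define
$$T_m\theta(r)=\int_0^1\theta\{\min(1,s/y)\}\;m(m-1)\,y(1-y)^{m-2}\,dy.\tag{2}$$
Thus $T_m\theta(r)$ averages $\theta$ over testing fractions of at least $s$, using a Beta$(2,m-1)$ weight. Since $m(m-1)\int_0^1(y-x)_+(1-y)^{m-2}dy=(1-x)_+^m$ for $x\ge0$, equation (1) gives the equivalent form
$$T_m\theta(r)=1-E\{(1-s/A)_+^m\}.\tag{3}$$

**Theorem 1:** Let $\theta$ be a reference curve with mixing variable $A$.

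(a) If Conditions 1 and 2 hold and $\theta_j\ge\theta$ for all $j$, then every maximum rule satisfies
$$\theta_C(r)\ge T_m\theta(r),\qquad 0<r<1.$$

(b) Let $\pi_+>0$ satisfy $\Lambda_0:=\pi_+\theta'(0)<1$. There is a model with activity rate $\pi_+$, satisfying Conditions 1 and 2 and with $\theta_1=\dots=\theta_m=\theta$, in which the minimum rank and the maximum z-score both have
$$\theta_C(r)\le\frac{T_m\theta(r)}{1-\Lambda_0},\qquad 0<r<1.$$
If $\pi_+E(A^{-m})\le1$, there is such a model with independent scores and $\theta_C(r)=T_m\theta(r)$ for all $r$.

Here $\Lambda_0$ is the activity rate at the very top of a parent's list. Letting $\pi_+\to0$ shows that $T_m\theta$ is exactly the infimum of the consensus curves that parents with curve $\theta$ can produce. The proof is in Appendix A.

Form (3) has a simple reading. If the scores were independent both overall and among active ligands, the minimum rank would miss a proportion $\{E(1-s/A)_+\}^m$ of the actives. The worst case moves the power inside the expectation. It arises when the parents agree that an active ligand lies in the top fraction $A$ but place it independently within that fraction.

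**Corollary 1:** Under Conditions 1 and 2, every maximum rule satisfies
$$\theta_C(r)\ \ge\ \Big\{1-\Big(1-\frac1m\Big)^m\Big\}\min_j\theta_j(r)\ \ge\ (1-e^{-1})\min_j\theta_j(r).$$
For each $m$, the constant in braces is the largest that holds for all models and testing fractions.

Condition 1 cannot be replaced by concavity of the parents' curves. To see this, take $r\le1/m$. Let the actives form a fraction $\varepsilon r$ of all ligands, with $U_1=\dots=U_m$ uniform on $(0,r)$. Give every inactive ligand at most one rank below $r$, keeping the marginals uniform. Condition 2 holds, and each parent has the concave curve $\min(1,u/r)$. Yet the minimum rank has recall $1/\{m-(m-1)\varepsilon\}$ at fraction $r$, which tends to $1/m$ as $\varepsilon\to0$.

### 3.2 Averaging rules: No positive guarantee

Averaging may seem more cautious than trusting a single best score. For early enrichment, however, it has a much worse worst case.

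**Proposition 1:** Fix $m\ge2$. For each $r$, let the scores be independent standard normal variables, and let $P(+\mid U=u)$ be proportional to $I(\min_ju_j\le r)$. Then Conditions 1 and 2 hold and $\theta_j(r)\ge1/m$ for all $j$. For each of the mean rank, the mean z-score and the rank product, $\theta_C(r)\to0$ as $r\to0$.

In this model each parent recognizes its own family of active ligands. An averaging rule passes over these families in favor of ligands that all parents find moderately promising. The proof is in Appendix B.

### 3.3 A protected consensus: Never below the average parent

Two guarantees are natural to ask for. The first is that the consensus be as good as its average parent. Letting a randomly chosen parent rank each ligand achieves this, but discards many of each parent's best ligands. The second is that the top fraction $r/m$ of every list be tested. The minimum rank achieves this but, by Corollary 1, can fail the first. Under our conditions, one ranking achieves both.

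**Theorem 2:** Under Condition 1, there is a possibly randomized consensus, determined by the distribution of the scores alone, such that
$$\theta_C(r)\ \ge\ \max\Big\{\frac1m\sum_{j=1}^m\theta_j(r),\ \max_j\theta_j(r/m)\Big\},\qquad 0<r<1,$$
for every activity probability satisfying Condition 2.

For $m=2$ no randomization is needed. Let $b_1(r)$ be the median of $U_1$ given $U_1\le r<U_2$, and define $b_2(r)$ symmetrically. One may take
$$C_r=\{U_1\le r,\ U_2\le r\}\cup\{U_1\le b_1(r)\}\cup\{U_2\le b_2(r)\}.\tag{4}$$

The proof is in Appendix C. Rule (4) uses the concordant and discordant ligands familiar from McNemar's test. It tests every ligand that is on both lists, together with the better half of each discordant group. For independent scores $b_j(r)=r/2$, and (4) is the rejection region of Simes (1986).

The fraction $r/m$ cannot be raised to $cr/m$ for any $c>1$. With independent scores, the actives might be spread evenly over $\{U_j\le cr/m\}$ for any one $j$. A rule that uses no activity data would have to test all $m$ of these sets, and their union has probability greater than $r$ when $r$ is small. In particular, no such rule always matches its best parent.

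### 3.4 Numerical Results

Table 1 compares Theorem 1 with the elementary bound $\theta(r/m)$ described in the Introduction. It also shows the value of knowing the whole curve. If $\theta(u)=\sqrt u$ for $u\ge r/m$, then (2) gives
$$\frac{T_m\theta(r)}{\theta(r)}\longrightarrow\frac{\Gamma(3/2)\,\Gamma(m+1)}{\sqrt m\;\Gamma(m+1/2)}\qquad\text{as } r\to0.$$
For this curve the limiting loss is below 12 percent, however many parents there are.

**Table 1.** Guaranteed ratio $\theta_C(r)/\theta(r)$ for maximum rules as $r\to0$, where $\theta=\min_j\theta_j$.

| Curve | Bound | $m=2$ | $m=3$ | $m=5$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|---|---|---|
| Any | Elementary | 0.500 | 0.333 | 0.200 | 0.100 | 0 |
| Any | Sharp | 0.750 | 0.704 | 0.672 | 0.651 | 0.632 |
| Square root | Elementary | 0.707 | 0.577 | 0.447 | 0.316 | 0 |
| Square root | Sharp | 0.943 | 0.924 | 0.909 | 0.897 | 0.886 |

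## 4 Confidence Bands

Suppose a benchmark gives lower limits $L_1,\dots,L_k\in[0,1]$ at fractions $0<r_1<\dots<r_k<1$, with
$$P\{\theta_j(r_i)\ge L_i\text{ for all }i,j\}\ge1-\alpha.$$
Let $\widehat\theta_L$ be the least concave majorant of the points $(0,0)$, $(r_i,L_i)$ and $(1,1)$. This is a reference curve. On the displayed event it lies below every $\theta_j$, because each $\theta_j$ is concave. Under Conditions 1 and 2, Theorem 1 then gives
$$P\{\theta_C(r)\ge T_m\widehat\theta_L(r)\text{ for all }r\text{ and all maximum rules }C\}\ge1-\alpha.$$

The mixing variable of $\widehat\theta_L$ is discrete, so (3) is a finite sum. The band covers all maximum rules at once, so weights and standardizations may be chosen after seeing the data without further adjustment.

For example, $L_i$ may be the smallest lower limit among the parents' sup-t bands of Ash and Hughes-Oliver (2019), each computed at level $1-\alpha/m$. The coverage statement is then asymptotic and requires their regularity conditions.

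## 5 Revisit the Binormal Model and the PPARg Application

In the binormal model, scores are $N(0,\Sigma)$ for inactive ligands and $N(\mu,\Sigma)$ for active ligands. Let $\beta=\Sigma^{-1}\mu$, and let $f_-$ be the inactive density. The overall score density is
$$f_-(x)\{1-\pi_++\pi_+\exp(\beta^Tx-\beta^T\mu/2)\}.$$
Condition 2 holds exactly when $\beta\ge0$. The logarithm of the factor in braces is a convex function of $\beta^Tx$. If $\beta\ge0$ and the off-diagonal entries of $\Sigma^{-1}$ are nonpositive, the log density therefore has nonnegative mixed partial derivatives, and Condition 1 holds too.

For two parents with unit variances, correlation $\rho<1$ and means $\mu_1\ge\mu_2>0$, these requirements reduce to $0\le\rho\le\mu_2/\mu_1$. The binormal simulations of Ash and Hughes-Oliver use $\mu_2/\mu_1=0.75$ or $1$, and $\rho=0.1$ or $0.9$. Our results cover all of these settings except unequal means with $\rho=0.9$. In that setting, once the stronger parent's score is known, a high score from the weaker parent is evidence against activity.

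For PPARg, if the two conditions hold, both consensus methods must have at least three quarters of the population recall of the weaker of Surflex-dock and ICM, at every testing fraction. The reported advantage of the maximum z-score over ICM, 0.306 at fraction 0.1, places this target far from the worst case. We have not tested the conditions on these data.

## 6 Discussion

The choice of a consensus rule is usually based on performance across benchmarks, where averaging rules can do very well (Bajusz et al. 2019). Our results concern the risk on an unfavorable target. An averaging rule can lose nearly all early enrichment. A maximum rule can lose only a bounded share relative to its weakest parent. The rule of Theorem 2 loses nothing relative to the average parent. Dividing by $r$ gives the same statements for enrichment factors.

The constant $1-(1-1/m)^m$ is familiar from the greedy algorithm for maximum coverage (Nemhauser et al. 1978), which suggested the form of Corollary 1. That algorithm observes the gain from each choice, whereas a consensus observes no activities. Positive dependence supplies the missing information. The whole-curve bound rests on a differential inequality for the activity rate of discordant ligands, given in Lemma 1 below.

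Some questions remain. Our bounds concern population curves. Theorem 1 uses the parents' curves only through their lower envelope, and the best bound that uses $m$ different curves separately is not determined here. When $\pi_+$ is also fixed and $\pi_+E(A^{-m})>1$, we identify the worst case only up to the factor $1/(1-\Lambda_0)$.

## SUPPLEMENTARY MATERIAL

### Appendix A: Proof of Theorem 1 and Corollary 1

Lemmas 1 and 2 assume only that the $U_j$ are uniform and that (P) holds. Property (P) is preserved by each of three operations:

- dropping coordinates;
- conditioning on $U_1>t_1$ and then dropping $U_1$;
- applying increasing homeomorphisms of $[0,1]$ to the coordinates.

In each case, conditioning on a box in the new model is the same as conditioning on a box in the old one.

Consider first two parents. For $0<u<1$, define
$$g_j(u)=P(+,\,U_j\le u),\qquad d(u)=P(U_1\le u<U_2)=P(U_2\le u<U_1),$$
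$$\lambda_1(u)=P(+\mid U_1\le u<U_2),\qquad \lambda_2(u)=P(+\mid U_2\le u<U_1).$$
The two expressions for $d$ agree because the marginals are equal. Put $g=\min(g_1,g_2)$, $\lambda=\max(\lambda_1,\lambda_2)$ and $G(u)=P\{+,\ \min(U_1,U_2)\le u\}$. Then
$$G=g_1+d\lambda_2=g_2+d\lambda_1=g+d\lambda.\tag{5}$$
By (P), $\lambda$ is nonincreasing. Also by (P), $P(U_1\le u\mid U_2>u)\le u$, so
$$0<d(u)\le u(1-u).\tag{6}$$

**Lemma 1:** For $0<t<1$,
$$(1-t)\lambda(t)\ \ge\ t\int_t^1\frac{g'(u)}{u^2}\,du.$$

*Proof.* The functions $G$, $g$ and $d$ are Lipschitz. Hence $\lambda=(G-g)/d$ is locally Lipschitz on $(0,1)$.

For $u<v<1$, the event $\{u<\min(U_1,U_2)\le v\}$ has probability $v+d(v)-u-d(u)$. It is the disjoint union of the boxes
$$(u,v]\times(u,1]\qquad\text{and}\qquad(v,1]\times(u,v].$$
By (P), their activity rates are at most $\lambda_1(u)$ and $\lambda_2(u)$, respectively. Therefore
$$G(v)-G(u)\le\lambda(u)\{v+d(v)-u-d(u)\},$$
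and so $G'\le(1+d')\lambda$ almost everywhere.

Differentiate (5), and use $\lambda'\le0$ and (6). This gives, almost everywhere,
$$g'=G'-d'\lambda-d\lambda'\ \le\ \lambda-d\lambda'\ \le\ \lambda-u(1-u)\lambda'=-u^2\Big\{\frac{1-u}{u}\,\lambda\Big\}'.$$
Divide by $u^2$ and integrate from $t$ to $1$. The boundary term at $1$ vanishes because $\lambda$ is bounded. ∎

**Lemma 2:** Let $\nu$ be a finite measure on $(0,1]$ such that
$$P(+,\,U_j>u)\le\int(1-u/a)_+\,\nu(da)\qquad\text{for all }j\text{ and }0<u<1.\tag{7}$$
For $t_1,\dots,t_m\in[0,1)$, let $q_j=P(U_j\le t_j\mid U_i>t_i\text{ for all }i<j)$, so that $q_1=t_1$. Then
$$P(+,\,U_j>t_j\text{ for all }j)\le\int\prod_{j=1}^m(1-q_j/a)_+\,\nu(da).\tag{8}$$

*Proof.* Both sides of (8) are continuous in the thresholds, so we may assume that every $t_j>0$.

*Step 1: $m=2$ and $t_1\ge t_2$.* Write $t=t_1$, $q=q_2$ and
$$z=q(1-t)=P(U_1>t,\ U_2\le t_2).$$
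Then $z\le d(t)$, and (6) gives $q\le t$. We claim that
$$
\begin{aligned}
P(+,\ U_1\le t\text{ or }U_2\le t_2)&\ \ge\ g_1(t)+z\lambda_2(t)\\
&\ \ge\ g(t)+z\lambda(t)\\
&\ \ge\ g(t)+qt\int_t^1g'(u)u^{-2}\,du.
\end{aligned}
$$
The first inequality follows from (P), since $t_2\le t$. Both sides of the second are affine in $z$. It holds at $z=0$, and by (5) it is an equality at $z=d(t)$, so it holds in between. The third is Lemma 1.

Let $M(u)=\pi_+-g(u)=\max_jP(+,\,U_j>u)$, so that $M(1)=0$. Subtracting the last display from $\pi_+$ and integrating by parts gives
$$P(+,\ U_1>t,\ U_2>t_2)\le(1-q/t)M(t)+2qt\int_t^1M(u)u^{-3}\,du.\tag{9}$$
The coefficients in (9) are nonnegative, so we may bound $M$ using (7). It remains to evaluate the right side of (9) with $(1-u/a)_+$ in place of $M(u)$. For $a\le t$ it is zero. For $a>t$ it is
$$(1-q/t)(1-t/a)+qt\,(1/t-1/a)^2=(1-t/a)(1-q/a).$$
Integrating with respect to $\nu$ proves (8) in this case.

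*Step 2: $m=2$ and $t_2>t_1$.* Apply Step 1 with the parents exchanged. This gives (8) with $(q_1,q_2)$ replaced by $(t_2,q^*)$, where $q^*=P(U_1\le t_1\mid U_2>t_2)$. We have
$$(1-t_2)(1-q^*)=(1-q_1)(1-q_2)=P(U_1>t_1,\ U_2>t_2).$$
By (P), $q^*\le t_1$ and $q_2\le t_2$, so $t_2$ is the largest of $q_1,q_2,q^*,t_2$. It suffices to show that
$$(a-t_2)_+(a-q^*)_+\le(a-q_1)_+(a-q_2)_+,\qquad 0<a\le1.$$
This is clear for $a\le t_2$. For $a>t_2$ all four factors are positive, and we use
$$(a-x)(a-y)=(1-x)(1-y)-(1-a)\{(1-x)+(1-y)\}+(1-a)^2.$$
Of two pairs of positive numbers with the same product, the pair containing the smallest number has the larger sum. That pair is $(1-t_2,\,1-q^*)$, and the inequality follows.

*Step 3: $m\ge3$.* We use induction on $m$. Let $\widetilde P=P(\,\cdot\mid U_1>t_1)$. For $j\ge2$, let $\widetilde F_j(u)=\widetilde P(U_j\le u)$ and $\widetilde U_j=\widetilde F_j(U_j)$. Each $\widetilde F_j$ is an increasing homeomorphism of $[0,1]$. Under $\widetilde P$, the variables $\widetilde U_2,\dots,\widetilde U_m$ are therefore uniform and satisfy (P). If $\widetilde P(+)=0$, there is nothing to prove.

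Apply the two-parent case to parents $1$ and $j$, with thresholds $t_1$ and $\widetilde F_j^{-1}(v)$. For every $0<v<1$, this gives
$$\widetilde P(+,\,\widetilde U_j>v)\le\int(1-v/a)_+\,\widetilde\nu(da),\qquad\widetilde\nu(da)=\frac{(1-t_1/a)_+}{1-t_1}\,\nu(da).$$
This is hypothesis (7) for the remaining $m-1$ parents. With thresholds $\widetilde F_j(t_j)$, their successive conditional probabilities are $q_2,\dots,q_m$. Apply the induction hypothesis and multiply by $1-t_1$ to obtain (8). ∎

**Proof of Theorem 1(a).** By (1), hypothesis (7) holds when $\nu$ is $\pi_+$ times the distribution of $A$. Apply Lemma 2 to the thresholds of the maximum rule at fraction $r$. Then
$$1-\theta_C(r)\le E\prod_j(1-q_j/A)_+,\qquad\prod_j(1-q_j)=1-r=(1-s)^m.$$
If $\max_jq_j<a\le1$, superadditivity of the geometric mean gives
$$1-s=\prod_j\{(a-q_j)+(1-a)\}^{1/m}\ \ge\ \prod_j(a-q_j)^{1/m}+(1-a).$$
Hence $\prod_j(1-q_j/a)_+\le(1-s/a)_+^m$. The same inequality is trivial if $a\le\max_jq_j$. Equation (3) completes the proof. ∎

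**Proof of Theorem 1(b).** In both constructions we take $S_j=-U_j$, so the minimum rank and the maximum z-score coincide.

Suppose first that $\pi_+E(A^{-m})\le1$. Let $U$ be uniform on $(0,1)^m$, and set
$$P(+\mid U=u)=\pi_+E\{A^{-m}I(\max_ju_j\le A)\}.$$
This is at most $1$ and has mean $\pi_+$, and Conditions 1 and 2 hold. Among active ligands, $U$ is uniform on the random cube $(0,A)^m$. Thus $\theta_j=\theta$ by (1). The minimum rank tests $\{\min_jU_j\le s\}$, so its recall is exactly (3).

Now suppose only that $\Lambda_0<1$. The function
$$v(u)=\frac{u-\pi_+\theta(u)}{1-\pi_+}$$
is a convex, increasing, bi-Lipschitz bijection of $[0,1]$, with $v(u)\ge(1-\Lambda_0)u$. Hence $\theta^*=\theta\circ v^{-1}$ is a reference curve, and concavity of $\theta$ gives $\theta^*\le\theta/(1-\Lambda_0)$. Let $A^*$ be the mixing variable of $\theta^*$.

Let a ligand be active with probability $\pi_+$. Let $V$ be uniform on $(0,1)^m$ for inactive ligands and uniform on $(0,A^*)^m$ for active ligands. Put $U_j=v^{-1}(V_j)$. Then
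$$P(U_j\le u\mid+)=\theta(u),\qquad P(U_j\le u)=(1-\pi_+)v(u)+\pi_+\theta(u)=u.$$

Both the density of $V$ and $P(+\mid V)$ are nonincreasing functions of $\max_jV_j$, and the density is positive. Such a density is affiliated. Indeed, if $\max x\le\max y$, then $\max(x\vee y)=\max y$ and $\max(x\wedge y)\le\max x$. The increasing change of coordinates from $V$ to $U$ preserves these properties, so Conditions 1 and 2 hold.

Suppose the minimum rank at fraction $r$ tests a proportion $x$ of the inactive ligands. By (3), its recall is $T_m\theta^*(x)$. This is at least $x$ because $A^*\le1$, and so $r\ge x$. Finally, (2) gives
$$\theta_C(r)=T_m\theta^*(x)\le T_m\theta^*(r)\le\frac{T_m\theta(r)}{1-\Lambda_0}.\qquad∎$$

**Proof of Corollary 1.** Let $\theta=\min_j\theta_j$. Since $\theta$ is concave and nondecreasing, $\theta(u)\ge\theta(r)\min(1,u/r)$. The curve $\min(1,u/r)$ has mixing variable $A\equiv r$. Theorem 1(a), with (2) and (3), therefore gives
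$$\theta_C(r)\ge\{1-(1-s/r)^m\}\,\theta(r).$$
The stated bound follows from $r/m\le s\le r$. By Theorem 1(b), equality holds in this display for a model with $\theta(u)=\min(1,u/r)$ and $\pi_+\le r^m$. Since $s/r\to1/m$ as $r\to0$, the constant cannot be increased. ∎

### Appendix B: Proof of Proposition 1

Conditions 1 and 2 are immediate. Let $D=\{\min_jU_j\le r\}$, so that $r\le P(D)\le mr$. Then $\theta_j(r)=r/P(D)\ge1/m$. Each of the three rules is symmetric in the parents, so
$$\theta_C(r)=\frac{P(C_r\cap D)}{P(D)}\le m\,P(C_r\mid U_1\le r).$$
We show that the last probability tends to zero.

*Mean rank.* For $r\le1/m!$, we have $C_r=\{\sum_jU_j\le h\}$ with $h=(m!\,r)^{1/m}$. Thus $P(C_r\mid U_1\le r)\le P(U_2\le h)=h\to0$.

*Mean z-score.* This case is the tail independence of the bivariate normal distribution (Sibuya 1960). Let $\overline\Phi$ be the standard normal survival function, and let $\overline\Phi(z)=r$. Then $C_r=\{Z>z\}$, where $Z=m^{-1/2}\sum_jS_j$ has correlation $\rho=m^{-1/2}<1$ with $S_1$. Hence
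$$P(S_1>z,\ Z>z)\le P(S_1+Z>2z)=\overline\Phi\big(z\sqrt{2/(1+\rho)}\big)=o(r).$$

*Rank product.* The variable $Y=-\sum_j\log U_j$ is gamma with shape $m$. We have $C_r=\{Y>h\}$, where $h\to\infty$ and $r=P(Y>h)\ge(1+h)e^{-h}$. The conditional distribution of $Y$ given $U_1\le r$ is that of $Y-\log r$. Therefore
$$P(C_r\mid U_1\le r)=P(Y>h+\log r)\le P\{Y>\log(1+h)\}\to0.\qquad∎$$

### Appendix C: Proof of Theorem 2

*Two parents.* The medians are unique because the density is positive. The set (4) consists of the concordant ligands, which have probability $r-d(r)$, and half of each of two discordant groups of probability $d(r)$. Hence $P(C_r)=r$.

By (P), $P(U_1\le c\mid U_1\le r<U_2)$ is nonincreasing in $r$ for each $c$. Thus $b_1$ is nondecreasing, and likewise $b_2$, so the sets $C_r$ increase with $r$.

Again by (P), the better half of a discordant group has at least the activity rate of the whole group. It therefore contains at least half of that group's active ligands. This gives $\theta_C(r)\ge\{\theta_1(r)+\theta_2(r)\}/2$.

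Finally, (P) gives
$$P(U_1\le r/2\mid U_1\le r<U_2)\le P(U_1\le r/2\mid U_1\le r)=1/2.$$
So $b_1(r)\ge r/2$, and likewise $b_2(r)\ge r/2$. Hence $\theta_C(r)\ge\max_j\theta_j(r/2)$.

*Any number of parents.* We start from the random choice of a parent and move tests toward the top of each list in turn.

For each $j$, apply the transformation of Rosenblatt (1952) with coordinate $j$ placed first. It gives a function $W_j$ of $U$ that is uniform on $(0,1)^{m-1}$ and independent of $U_j$. Its inverse, $U=\Psi_j(U_j,W_j)$, is built from successive conditional quantiles. Marginals of an affiliated density are affiliated (Karlin and Rinott 1980), so each coordinate is stochastically increasing in its predecessors. By induction over the coordinates, every component of $\Psi_j(x,w)$ is nondecreasing in $x$. We ignore the null sets on which conditional distributions are undefined.

Let $K_j=\{U_i\le r/m\text{ for some }i\le j\}$, with $K_0$ empty. We define testing probabilities $\chi_r^0,\dots,\chi_r^m$ as functions of $U$. Start with
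$$\chi_r^0=\frac1m\sum_iI(U_i\le r).$$
Given $\chi_r^{j-1}$, put
$$R_j=m\int_0^{r/m}\chi_r^{j-1}\{\Psi_j(x,W_j)\}\,dx,$$
$$
\chi_r^j=\begin{cases}1&\text{on }K_j,\\[4pt]
\dfrac1m\Big\{\displaystyle\sum_{i\le j}I(U_i\le R_i)+\sum_{i>j}I(U_i\le r)\Big\}&\text{off }K_j.\end{cases}
$$
On $\{U_j\le r\}$ we have $1/m\le\chi_r^{j-1}\le1$, so $r/m\le R_j\le r$. By induction on $j$, both $R_j$ and $\chi_r^j$ are nondecreasing in $r$.

Fix $W_j=w$, and let $\delta(x)$ be the value of $\chi_r^j-\chi_r^{j-1}$ at $\Psi_j(x,w)$. It behaves as follows.

- For $x\le r/m$, $\delta(x)=1-\chi_r^{j-1}\ge0$. Its integral over this range is $(r-R_j)/m$.
- For $x>r/m$, $\delta(x)$ is zero on $K_{j-1}$ and equals $-I(R_j<x\le r)/m$ off $K_{j-1}$.

By monotonicity of $\Psi_j$, the values of $x$ with $\Psi_j(x,w)\in K_{j-1}$ form an initial interval. If this interval extends beyond $r/m$, then $R_j=r$ and $\delta\equiv0$. Otherwise, the integral of $\delta$ over $x>r/m$ is $-(r-R_j)/m$.

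In both cases $\delta$ has integral zero, is nonnegative up to $r/m$, and is nonpositive afterwards. By Condition 2, $\eta(x)=P\{+\mid U=\Psi_j(x,w)\}$ is nonincreasing. Hence $\int_0^1\eta(x)\delta(x)\,dx\ge0$. Averaging over $w$ and summing over $j$ gives
$$E(\chi_r^m)=E(\chi_r^0)=r,\qquad E(\chi_r^m\mid+)\ge E(\chi_r^0\mid+)=\frac1m\sum_j\theta_j(r).$$

Give each ligand an independent uniform variable $\xi$, and let $C_r=\{\xi\le\chi_r^m(U)\}$. These events increase with $r$, have probability $r$, and have recall at least $m^{-1}\sum_j\theta_j(r)$. Each contains $K_m$, so $\theta_C(r)\ge\theta_j(r/m)$ for every $j$. The construction uses only the distribution of $U$. ∎
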